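\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb{E}}
\def\KL{D_{\mathrm{KL}}}
\def\TV{\mathrm{TV}}
\def\Lh{\widehat{L}}
\def\Wc{\mathcal{W}}
\def\Zc{\mathcal{Z}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Pb{\bar{P}_{W|D,U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Storage Cost of Machine Unlearning:\\ Posterior Resampling and a Converse for All Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unlearning mechanism has to reproduce the result of re-training from the deleted records and from whatever was stored at training time. This paper determines how much must be stored for general bounded losses, when the learning algorithm can be designed freely subject to a guarantee on its test loss. Consider models of $K$ bits, trained to excess loss of the minimax order $\sqrt{K/n}$ on $n$ records of $b$ bits. The storage needed for $m$ random deletions is of order $\min\{Ke^{\Theta(mK/n)},nb\}$. For $m\le\sqrt{nK}$ arbitrary deletions, the exponent becomes $\Theta(m\sqrt{K/n})$. The exponential term is attained by resampling stored draws from a Gibbs posterior. The converse holds for every learning algorithm, stored statistic and unlearning mechanism.
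\end{abstract}

\section{Introduction}
Data protection law allows individuals to ask that their records no longer influence a trained model. \emph{Machine unlearning} \cite{cao} aims to serve such requests without training again. If the training set is not kept, the mechanism has only the deleted records, the model, and some statistic of the data computed in advance. The size of this statistic decides whether unlearning is a real alternative to keeping everything.

Jose and Simeone \cite{jose} showed that variational unlearning \cite{nguyen20} and the forgetting Lagrangian \cite{golatkar} both minimize PAC-Bayesian bounds on the test loss. They also proposed to optimize over \emph{amortized} mechanisms, which see a statistic $T(D)$ and a randomly chosen forget set. Their analysis does not say how large $T(D)$ must be for such a mechanism to both forget and generalize. A Gibbs posterior can be unlearned exactly when the entire measure is available \cite{bermudez}, but describing that measure may take as much space as the data.

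Existing answers cover special cases. For convex losses with Lipschitz Hessians, a stored Hessian supports polynomially more deletions than differential privacy does \cite{sekhari}, and that paper asks which problems admit such a separation. Tight or nearly tight bounds are known for convex losses when there is no side information \cite{huang} and when storage is unlimited \cite{regehr}. Storage lower bounds are known when the required output is an exact empirical quantity, such as an empirical risk minimizer or the answer to a realizability test \cite{ghazi,chera}. In particular, \cite{chera} finds exponential growth in the number of deletions for testing realizability by halfspaces. The memorization bounds of \cite{radic} depend on a given learning algorithm and on designed requests, and \cite{cheng} shows the insufficiency of particular statistics, such as the Hessian. These results leave open that a suitably randomized learner with the same test loss could be cheap to unlearn, especially under random requests.

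Our contributions are as follows.
\begin{itemize}
\item We characterize the minimax storage cost of unlearning with bounded losses, up to constant factors and constants in the exponent (Theorem~\ref{thm:main}). At the minimax statistical rate, $S$ stored bits support
\[
\Theta\Bigl(\frac nK\log\frac SK\Bigr)\ \text{random deletions, or}\quad
\Theta\Bigl(\sqrt{\frac nK}\,\log\frac SK\Bigr)\ \text{arbitrary deletions,}
\]
until $S$ reaches a constant fraction of the data size or becomes exponential in $K$.
\item We show that an amortized form of variational unlearning attains this trade-off, and we give an explicit PAC-Bayesian bound for it (Section~\ref{sec:ach}).
\item We prove a converse for all learning algorithms (Section~\ref{sec:conv}). It bounds the mutual information between the memory and the data, and it allows a total variation error of $1/2$. This is the main technical part of the paper.
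\end{itemize}
The characterization extends to larger excess losses. There, one regime remains in which our bounds differ: a random forget set large enough to learn from by itself.

Reweighting stored posterior samples was proposed for unlearning in \cite{nguyen22}, and it is a form of importance resampling \cite{rubin,chatterjee,huggins}. Our additions are its storage analysis and its optimality. The converse uses the fingerprinting method \cite{dwork,attias}, the symmetrization behind conditional mutual information bounds \cite{steinke}, and a counting argument in the spirit of Chang's inequality \cite{imr}.

\section{Learning and Unlearning Algorithms}
This section defines accuracy, certification and storage. Logarithms are natural. The symbols $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

\subsection{Learning Algorithm}
A \emph{problem} consists of a model class $\Wc$, a record space $\Zc$ and a loss $\ell:\Wc\times\Zc\to[0,1]$. For a distribution $P_Z$ and a data set $D=(Z_1,\dots,Z_n)$, write
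\[
L(w)=\E_{P_Z}[\ell(w,Z)],\qquad L^*=\inf_{w\in\Wc}L(w),\qquad \Lh(w|D)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
A learning algorithm $P_{W|D}$ maps data sets of any size to distributions on $\Wc$. Given a deletion budget $m$, it is \emph{$\alpha$-accurate} if $\E[L(W)]-L^*\le\alpha$ for every $P_Z$ and for i.i.d.\ data sets of every size from $n-m$ to $n$.

\subsection{Machine Unlearning}
Training produces a \emph{memory} $M=(W_l,T(D))$. Here $W_l\sim P_{W|D}$ is the learned model, and the statistic $T(D)$ may be randomized jointly with $W_l$. A \emph{request} is a set $U\subset[n]$. It splits $D$ into the deleted records $D_e=(Z_i)_{i\in U}$ and the remaining records $D_r$.

\begin{definition}[Scheme]
A scheme consists of a learning algorithm, a memory, and a stochastic map from $(M,U,D_e)$ to an unlearned model $W\in\Wc$. We write $\Pb$ for the law of this model given $D$ and $U$. The scheme uses $S$ bits if $M$ has a prefix-free encoding of expected length at most $S$ for every $D$.
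\end{definition}

As in \cite[Definition 2.2]{jose}, the certificate concerns the model released after one request, with the randomness of training averaged out.

\begin{definition}[Certificates]
A scheme is $\epsilon$-certified for \emph{worst-case requests} if
\[
\KL(\Pb\|P_{W|D_r})\le\epsilon
\]
for every $D\in\Zc^n$ and every $U$ with $|U|\le m$. It is $\epsilon$-certified for \emph{random requests} if, for every $D$, this divergence is at most $\epsilon$ on average over a uniformly random $U$ of size $m$.
\end{definition}

\begin{definition}[Storage cost]
The cost $S_{\rm rand}$ is the infimum of those $S$ for which every problem with $|\Wc|\le2^K$ and $|\Zc|\le2^b$ has an $\alpha$-accurate scheme that uses $S$ bits and is $\epsilon$-certified for random requests. The cost $S_{\rm wc}$ is defined likewise for worst-case requests.
\end{definition}

\section{Preliminaries}
We collect the known results used below. For a prior $Q_W$ and $\beta>0$, the free energy of a distribution $\rho$ on $\Wc$ is
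\[
\Fc(\rho|D)=\E_\rho[\Lh(W|D)]+\beta^{-1}\KL(\rho\|Q_W).
\]
Its minimizer, which solves the information risk minimization problem \cite{zhang}, is the Gibbs posterior
\begin{equation}
P_{W|D}(dw)\propto e^{-\beta\Lh(w|D)}Q_W(dw).\label{eq:gibbs}
\end{equation}

\begin{lemma}[PAC-Bayesian bound, see \cite{alquier}]\label{lem:pb}
Let $D$ consist of $n$ i.i.d.\ records. With probability at least $1-\delta$, all $\rho$ satisfy
\[
\E_\rho[L(W)]\le\Fc(\rho|D)+\frac{\beta}{8n}+\frac{\log(1/\delta)}{\beta}.
\]
For any data-dependent $\rho$, the inequality also holds in expectation over $D$ without the last term.
\end{lemma}

A random vector $Y$ is \emph{$\sigma^2$-sub-Gaussian} if $\E e^{\ip{\lambda}{Y}}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$. We use four standard facts.
\begin{itemize}
\item[(F1)] A centered sum of $s$ independent variables, each in an interval of length $l$, is $sl^2/4$-sub-Gaussian. The same holds for $s$ draws without replacement from a population in such an interval \cite{hoeffding}.
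\item[(F2)] A $1$-sub-Gaussian scalar $X$ satisfies $\Pr(X\ge x)\le e^{-x^2/2}$ for $x\ge0$, $\E X^2\le1$, and $\E e^{X^2/4}\le\sqrt2$. The maximum of $N$ such variables has mean at most $\sqrt{2\log N}$.
\item[(F3)] For any event $A$, $\KL(\nu\|\mu)\ge\nu(A)\log(1/\mu(A))-\log2$.
\item[(F4)] A centered $\mathrm{Beta}(a_1,a_2)$ variable is $1/(4(a_1+a_2+1))$-sub-Gaussian \cite{marchal}.
\end{itemize}

\section{The Storage Cost of Unlearning}
We now state the main result. Assume that $K$ and $b$ are integers and that
\begin{equation}
K,b\ge C\log n,\qquad 2\sqrt{K/n}\le\alpha\le c,\qquad 1\le m\le n/4.\label{eq:range}
\end{equation}
Recall that $\sqrt{K/n}$ is the order of the minimax excess loss without any unlearning requirement. Define
\[
r=\frac{K}{\alpha n},\qquad \kappa=\min\Bigl\{1,\frac{K}{\alpha^2m}\Bigr\},\qquad
\Psi(x)=\min\Bigl\{Ke^{x},\frac{bK}{\alpha^2}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
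Under \eqref{eq:range},
\begin{align}
c\,\kappa\,\Psi(c\,mr^2)&\le S_{\rm rand}\le\frac C\epsilon\,\Psi(C\,mr^2)&&\text{for }0<\epsilon\le\tfrac12,\label{eq:rand}\\
c\,\Psi\bigl(c\min\{mr,K\}\bigr)&\le S_{\rm wc}\le C\,\Psi\bigl(C\min\{mr,K\}\bigr)&&\text{for }0\le\epsilon\le\tfrac12.\label{eq:wc}
\end{align}
\end{theorem}
\begin{proof}
The upper bounds are derived from Theorem~\ref{thm:ach} in Appendix~\ref{app:upper}. The lower bounds follow from Theorem~\ref{thm:conv}, Pinsker's inequality, and the fact that a scheme using $S$ bits has $I(M;D)\le S\log2$ under any law of $D$.
\end{proof}

The two terms of $\Psi$ correspond to keeping exponentially many models and to keeping enough records to train again. In the minimax sense, no other statistic does substantially better. The factor $\kappa$ equals one unless $m$ exceeds the sample complexity $K/\alpha^2$. By \eqref{eq:wc}, exact unlearning and a loose certificate obey the same law under worst-case requests.

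\begin{corollary}[Deletion capacity]
Assume \eqref{eq:range} with $\alpha=2\sqrt{K/n}$. Fix $\epsilon\in(0,1/2]$, and let constants depend on $\epsilon$. If $CK\le S\le\min\{c\,nb,e^{cK}\}$, the largest $m\le n/4$ whose storage cost is at most $S$ is $\Theta(\frac nK\log\frac SK)$ for random requests and $\Theta(\sqrt{n/K}\log\frac SK)$ for worst-case requests.
\end{corollary}
\begin{proof}
Here $\kappa=1$, $r^2=K/(4n)$ and $bK/\alpha^2=nb/4$. The assumption on $S$ places it below the lower bounds given by the second term of $\Psi$ and by the exponent $K$. Solve \eqref{eq:rand} and \eqref{eq:wc} for $m$.
\end{proof}

For example, suppose that $K$ is proportional to $n$ and that $b$ is polynomial in $n$. Then $C\log n$ random deletions already force $\Omega(nb)$ bits of storage.

The result also bears on the question of \cite{sekhari}. The exponential mechanism of differential privacy \cite{mcsherry} tolerates order $1/r$ worst-case deletions with no update at all. For general bounded losses, storage in the range above improves on this by only a logarithmic factor.

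\section{Unlearning by Posterior Resampling}\label{sec:ach}
In this section, the model class and the prior are arbitrary, and the learning algorithm is \eqref{eq:gibbs}. We describe the mechanism and then bound its test loss.

\subsection{The Mechanism}
The statistic $T(D)$ lists independent draws $W_1,\dots,W_N\sim P_{W|D}$ with their training losses $\Lh(W_j|D)$. The density of $P_{W|D_r}$ with respect to $P_{W|D}$ is proportional to
\begin{equation}
\omega(w)=e^{\beta(\Lh(w|D)-\Lh(w|D_r))}
=\exp\Bigl(\frac{\beta}{n-|U|}\sum_{i\in U}\bigl(\ell(w,Z_i)-\Lh(w|D)\bigr)\Bigr).\label{eq:weight}
\end{equation}
Each $\omega(W_j)$ can thus be computed from $T(D)$ and $D_e$. \emph{Posterior resampling} returns $W_j$ with probability proportional to $\omega(W_j)$. This distribution minimizes $\E_{j\sim\rho}[-\log\omega(W_j)]+\KL(\rho\|\mathrm{Unif}[N])$. That criterion is the evidence upper bound of \cite{nguyen20,jose}, restricted to the stored draws and with a centered loss in place of the negative log-likelihood.

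\begin{theorem}\label{thm:ach}
Fix any $D$ and $1\le m<n$.

(a) For $N\ge4$, posterior resampling satisfies $d\Pb/dP_{W|D_r}\le1+6\chi_U/N$, where, for a uniformly random $U$ of size $m$,
\[
\E_U[\chi_U]\le\bar\chi:=\exp\bigl(2\beta^2m/(n-m)^2\bigr).
\]
Hence $N=\lceil6\bar\chi/\epsilon\rceil$ draws give an $\epsilon$-certificate for random requests, for $0<\epsilon\le1$.

(b) A variant that stores $e^{2\beta m/n}$ draws on average has $\Pb=P_{W|D_r}$ whenever $|U|\le m$.
\end{theorem}
\begin{proof}
Part (a) bounds the density by a product of moments in which the partition function cancels. Part (b) uses rejection sampling. See Appendix~\ref{app:ach}.
\end{proof}

\subsection{A PAC-Bayesian Bound for the Unlearned Model}
\begin{corollary}
Let $N=\lceil6\bar\chi/\epsilon\rceil$ with $0<\epsilon\le1$. With probability at least $1-2\delta$ over i.i.d.\ data and a random request,
\[
\E_{\Pb}[L(W)]-L^*\le\Bigl(1+\frac\epsilon\delta\Bigr)\Bigl(\min_\rho\Fc(\rho|D_r)-L^*+\frac{\beta}{8(n-m)}+\frac{\log(1/\delta)}{\beta}\Bigr).
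\]
\end{corollary}
\begin{proof}
By Markov's inequality, the density in Theorem~\ref{thm:ach}(a) is at most $1+\epsilon/\delta$ with probability at least $1-\delta$. Integrate the nonnegative function $L-L^*$, and apply Lemma~\ref{lem:pb} to the i.i.d.\ data set $D_r$.
\end{proof}
The unlearned model therefore inherits the excess loss bound of the re-trained model, up to the factor $1+\epsilon/\delta$.

\section{A Converse for All Learning Algorithms}\label{sec:conv}
We first state the converse, then construct the hard problem, and finally reduce the proof to a counting argument.

\begin{theorem}\label{thm:conv}
Under \eqref{eq:range}, there is a problem with $|\Wc|\le2^K$ and $|\Zc|\le2^b$, whose loss is computed by a circuit of size polynomial in $K$, $b$ and $1/\alpha$, on which every $\alpha$-accurate scheme satisfies the following.

(a) Suppose that $\E[\TV(\Pb,P_{W|D_r})]\le1/2$ for every $P_Z$, where $D\sim P_Z^{\otimes n}$ and $U$ is a random request. Then $I(M;D)\ge c\kappa\Psi(cmr^2)$.

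(b) Suppose that $\TV(\Pb,P_{W|D_r})\le1/2$ for all $D$ and all $|U|\le m$. Then $I(M;D)\ge c\Psi(c\min\{mr,K\})$.

In each conclusion, $D$ is drawn from a suitable mixture of i.i.d.\ laws.
\end{theorem}

The memory may take values in any standard Borel space, so real-valued statistics and shared randomness are covered. By convexity, the amortized variational objective of \cite{jose} is at least $\E[\KL(\Pb\|P_{W|D_r})]$. For an accurate learner whose memory falls below the bound in (a), that objective therefore exceeds $1/2$ for some $P_Z$, whatever the variational family.

\subsection{The Hard Problem}
From now on, $\delta=1/100$. We make no attempt to optimize constants. For an integer $B$, put
\[
a=\sqrt{KB}/256,\qquad \Delta=a/(24B),
\]
and take the largest $B$ with $\Delta\ge200\alpha$. Let $p$ be the largest perfect square not exceeding $b/2$, and put $d=Bp$, $k=\lfloor K/2\rfloor$ and $t_0=\lfloor d/K\rfloor$. By \eqref{eq:range}, $K$ exceeds any required absolute constant, and
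\begin{equation}
200\alpha\le\Delta\le300\alpha,\qquad B\ge cK/\alpha^2,\qquad 512^2K\le B\le n/4,\qquad t_0\ge cb/\alpha^2.\label{eq:par}
\end{equation}

Models are pairs $w=(x,u)\in\{\pm1\}^k\times\{\pm1\}^k$. Each model has a \emph{codeword} $v_w=(v_{w,1},\dots,v_{w,B})\in\mathbb R^d$, whose blocks $v_{w,j}\in\{\pm p^{-1/2}\}^p$ are unit vectors. A record is either a \emph{block record} $(j,\xi)\in[B]\times\{\pm1\}^p$ or a \emph{bit record} $(j,z)\in[k]\times\{\pm1\}$. Thus $|\Zc|\le n2^{b/2}\le2^b$. The loss is
\[
\ell(w,(j,\xi))=\frac12-\frac{\mathrm{clip}(\ip{v_{w,j}}{\xi})}{24},\qquad
\ell(w,(j,z))=\mathbf 1\{x_j\ne z\},
\]
where $\mathrm{clip}$ truncates to $[-12,12]$. Bit records are used only for worst-case requests.

For $\theta=(\theta_1,\dots,\theta_B)\in[-1,1]^d$, let $P_\theta$ be the law of a block record in which $j$ is uniform and $\xi$ has independent coordinates with mean vector $\theta_j$. Its population loss is
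\[
L_\theta(w)=\frac12-\frac\Delta a\bigl(G(w)-e(w)\bigr),\qquad G(w)=\ip{v_w}{\theta}.
\]
Here $e(w)=\sum_j\E[\psi(\ip{v_{w,j}}{\xi})\mid\theta_j]$ is the clipping error, with $\psi(y)=y-\mathrm{clip}(y)$.

For $y\in\{\pm1\}^k$, call $(\theta,y)$ \emph{good} if
\begin{equation}
\max_uG((y,u))\ge4a,\qquad \max_w|e(w)|\le a,\qquad \max_wG(w)\le512a.\label{eq:good}
\end{equation}
For a good pair, let $w^*=(y,u^*)$ attain the first maximum. Then $L_\theta(w^*)\le\frac12-3\Delta$, and so every $w$ satisfies
\begin{equation}
L_\theta(w)\ge L_\theta(w^*)-510\Delta,\qquad
L_\theta(w)\le L_\theta(w^*)+\Delta\ \Longrightarrow\ G(w)\ge a.\label{eq:cons}
\end{equation}

\begin{lemma}\label{lem:code}
There is a codebook, computed by a circuit of size polynomial in $d$, such that:

(i) $\|\sum_{w\in\Lambda}v_w\|^2\le6|\Lambda|B$ for every $\Lambda\subset\Wc$ with $|\Lambda|\le t_0$;

(ii) a uniformly random pair $(\theta,y)$ is good with probability at least $1-2\delta$.
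\end{lemma}
The proof is in Appendix~\ref{app:code}. We fix this codebook, and take $(\theta,y)$ uniform from now on. Suppose that an $\alpha$-accurate learner produces $W$ from between $n-m$ and $n$ i.i.d.\ records of $P_\theta$. By Markov's inequality, its excess loss is at most $\alpha/\delta\le\Delta/2$ with probability at least $1-\delta$. Hence \eqref{eq:cons} gives
\begin{equation}
\Pr(G(W)\ge a)\ge1-3\delta.\label{eq:acc}
\end{equation}

\subsection{Counting Unlearned Models}
The argument has two sides. First, a memory with little information can point to only a short list of codewords that correlate with a hidden vector. Second, a re-trained model has such a correlation, and it also reveals a great deal about which records were deleted. No short list chosen before the request is likely to contain it. The following definition records what the two sides need.

\begin{definition}[Witness]
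Let $W$ be the unlearned model, under some joint law of $\theta$, $D$ and the request. A $(\sigma^2,\Gamma)$-witness consists of a random variable $H$, a vector $Y=Y(\theta,H)\in\mathbb R^d$ and an event $\Ec$ with the following properties.
\begin{itemize}
\item[(W1)] Given $D$, the memory $M$ is independent of $(\theta,H)$. Given $(M,H)$, the model $W$ is independent of $\theta$. Given $H$, the vector $Y$ is $\sigma^2$-sub-Gaussian.
\item[(W2)] $\Pr(\Ec)\ge1/4$, and $\ip{v_W}{Y}\ge a/2$ on $\Ec$.
\item[(W3)] $\Pr(\Ec,\,W\in\Lambda)\le le^{-\Gamma}$ for every list $\Lambda=\Lambda(M,H)$ of at most $l$ models.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:list}
If a witness exists with $\Gamma\ge20$ and $h:=a^2/(4\sigma^2B)\ge10^4$, then $I(M;D)\ge c\,h\min\{e^\Gamma,t_0\}$.
\end{lemma}

\begin{lemma}\label{lem:rand}
Under the hypothesis of Theorem~\ref{thm:conv}(a), if $mr^2\ge C$, there is a witness with $\sigma^2\le C/\kappa$ and $\Gamma\ge cmr^2$.
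\end{lemma}

\begin{lemma}\label{lem:wc}
Under the hypothesis of Theorem~\ref{thm:conv}(b), if $m\le\alpha n$ and $mr\ge C$, there is a witness with $\sigma^2=1$ and $\Gamma\ge cmr$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:list}--\ref{app:wc}.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
First let $D\sim P_\theta^{\otimes n}$. By \eqref{eq:acc}, $G(W_l)\ge a$ with probability at least $1/2$. For a model independent of $\theta$, this probability is at most $e^{-a^2/(2B)}$, by (F1) and (F2). So (F3) gives
\[
I(M;D)\ge I(W_l;\theta)\ge a^2/(4B)-\log2\ge cK.
\]
This proves both claims when the exponent, $mr^2$ or $\min\{mr,K\}$, is below any given absolute constant. Assume from now on that it is large.

For (a), Lemma~\ref{lem:rand} gives $h=2^{-18}K/\sigma^2\ge c\kappa K$. Both $K$ and $K^2/(\alpha^2m)$ are at least $mr^2$, by \eqref{eq:range}. Thus $\kappa K\ge mr^2$, so $h\ge10^4$ and $\Gamma\ge20$. Lemma~\ref{lem:list} and \eqref{eq:par} now give the claim.

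For (b), if $m>\alpha n$, replace $m$ by $\lfloor\alpha n\rfloor$. This preserves the hypotheses and gives $mr\ge K/2$. Then apply Lemmas~\ref{lem:wc} and \ref{lem:list}, with $h=2^{-18}K$.
\end{proof}

\section{Conclusion}
For general bounded losses, the storage needed to unlearn while preserving the test loss grows exponentially with the number of deletions, until it matches the cost of keeping enough data to train again or of tabulating all training losses. Gibbs posteriors with resampling attain the exponent up to a constant, for both random and worst-case requests.

Two questions remain. We have not closed the factor $\kappa$, which appears only for random requests larger than $K/\alpha^2$. Also, our models lie in a given class $\Wc$, as in \cite{jose}. The converse does not address prediction problems in which the learner may output a predictor outside that class.

\appendix
\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
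(a) Let $\pi=P_{W|D}$ and $\chi_U=\E_\pi[\omega^2]\,\E_\pi[\omega^{-2}]\ge1$. Neither $\chi_U$ nor the mechanism changes when $\omega$ is rescaled, so assume $\E_\pi\omega=1$. Write $\omega_j=\omega(W_j)$ and $\Sigma_l=\omega_1+\dots+\omega_l$, and put $l=N-1$. By symmetry,
\[
\frac{d\Pb}{dP_{W|D_r}}(w)=\E\Bigl[\frac{N}{\omega(w)+\Sigma_l}\Bigr]\le\E\Bigl[\frac N{\Sigma_l}\Bigr].
\]
Independence gives $\E[(1-\omega_l)/\Sigma_{l-1}]=0$. Therefore
\[
\E\Bigl[\frac l{\Sigma_l}\Bigr]-1=l\,\E\Bigl[\frac{1-\omega_l}{\Sigma_l}\Bigr]
=l\,\E\Bigl[\frac{(\omega_l-1)\omega_l}{\Sigma_l\Sigma_{l-1}}\Bigr]
\le l\,\E[\omega_l^2]\,\E[\Sigma_{l-1}^{-2}]\le\frac{l\chi_U}{(l-1)^2},
\]
where the last step is Jensen's inequality for $x^{-2}$. The density is thus at most
\[
1+\frac1{N-1}+\frac{N\chi_U}{(N-2)^2}\le1+\frac{6\chi_U}{N}.
\]

By \eqref{eq:weight},
\[
\chi_U=\E_{(w,w')\sim\pi\otimes\pi}\exp\Bigl(\frac{2\beta}{n-m}\sum_{i\in U}(f_i-\bar f)\Bigr),
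\]
where $f_i=\ell(w,Z_i)-\ell(w',Z_i)\in[-1,1]$ and $\bar f$ is the mean of $f_1,\dots,f_n$. Averaging over $U$ with (F1) gives $\E_U\chi_U\le\bar\chi$. Finally, the KL divergence is at most $\log(1+6\chi_U/N)\le6\chi_U/N$.

(b) Let $q=e^{-2\beta m/n}$ and $A(w)=e^{-\beta m/n}\omega(w)$, with $\omega$ as in \eqref{eq:weight}. Since $|\Lh(w|D)-\Lh(w|D_r)|\le m/n$, we have $A(w)\in[q,1]$. Draw $N$ independently from the geometric law on $\{1,2,\dots\}$ with mean $1/q$. The mechanism scans $j=1,\dots,N-1$ and stops at $W_j$ with probability $(A(W_j)-q)/(1-q)$. If it never stops, it returns $W_N$.

Given that step $j$ is reached, $N=j$ has probability $q$, so $W_j$ is returned with total probability $A(W_j)$. This is rejection sampling from $\pi$, and its output law is proportional to $\omega\,d\pi$.\qed

\section{Proof of the Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}
\emph{Keeping models.} Round the loss down to multiples of $1/n$. Use \eqref{eq:gibbs} for the rounded loss, with a uniform prior and $\beta=2K/\alpha$. Compare its free energy with that of a point mass at an optimal model. By Lemma~\ref{lem:pb}, the expected excess loss on $n'\ge3n/4$ records is at most
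\[
\frac{K\log2}{\beta}+\frac{\beta}{8n'}+\frac1n\le\frac\alpha2+\frac\alpha{12}+\frac\alpha4<\alpha.
\]
A rounded training loss takes at most $n^2+1$ values, so each stored draw costs $O(K)$ bits. Theorem~\ref{thm:ach} gives $O(Ke^{15mr^2}/\epsilon)$ bits for random requests. It gives $O(Ke^{4mr})$ bits for exact unlearning of worst-case requests. Storing the rounded training loss of every model also gives exact unlearning, with $O(K2^K)$ bits.

\emph{Keeping records.} We use subsampling, as in \cite{ullah}. The learner keeps each record independently with probability $q=2K/(\alpha^2n)\le1$. It returns an empirical risk minimizer on the kept records, with fixed tie-breaking. These records and their positions take $O(bK/\alpha^2)$ bits on average. Removing the requested records and minimizing again is exact unlearning.

If $N'\ge1$ records are kept, (F1) and (F2) bound the expected excess loss by $\sqrt{K\log2/(2N')}$. It is thus at most $\sqrt{K/(N'+1)}$ for all $N'\ge0$. Since $N'$ is binomial, $\E[1/(N'+1)]\le1/(qn')$. By Jensen's inequality, the expected excess loss is at most $\sqrt{K/(qn')}\le\alpha$.

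Choosing the cheapest of these schemes proves both upper bounds.\qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Identify the models with distinct elements of the field of size $2^d$. Evaluate at $w$ a uniformly random polynomial of degree less than $t_0$, and read the result as the sign vector $\sqrt p\,v_w$. These vectors are uniform and $t_0$-wise independent, with $t_0\ge2$. Every realization is computed by a circuit of size polynomial in $d$.

\emph{Property (i).} Fix $\Lambda$ of size $1\le t\le t_0$. Then $\|\sum_{w\in\Lambda}v_w\|^2=(t/p)\sum_{i=1}^dX_i^2$, where the $X_i$ are independent and $1$-sub-Gaussian. By (F2),
\[
\Pr\Bigl(\sum_iX_i^2>6d\Bigr)\le2^{d/2}e^{-3d/2}\le e^{-d}.
\]
There are at most $2\cdot2^{Kt_0}\le2^{d+1}$ such sets. So (i) fails with probability at most $2(2/e)^d<1/2$.

\emph{First condition in \eqref{eq:good}.} By (F1), $\|\theta\|_1\ge d/4$ except with probability $e^{-d/8}$. Fix such a $\theta$ and any $y$. Split the $d$ coordinates into $g=\lfloor k/8\rfloor\ge K/32$ groups of size at most $2d/g$, and let $\theta^{(i)}$ be the restriction of $\theta$ to group $i$.

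A sum $X$ of fixed numbers with independent uniform signs has $\E X^4\le3(\E X^2)^2$. By the Paley--Zygmund inequality and symmetry, $X\ge\frac12\sqrt{\E X^2}$ with probability at least $3/32>1/16$. Apply this in every group. For each $w$, with probability at least $16^{-g}\ge2^{-k/2}$,
\[
G(w)\ge\frac1{2\sqrt p}\sum_i\|\theta^{(i)}\|_2\ge\frac{\|\theta\|_1}{2\sqrt p}\sqrt{\frac g{2d}}\ge\sqrt{\frac{gB}{128}}\ge4a.
\]
The $2^k$ codewords $v_{(y,u)}$ are pairwise independent. By Chebyshev's inequality, the probability that none has $G\ge4a$ is at most $2^{-k/2}$.

The failure probability over $(\theta,y)$ and the codebook is therefore at most $e^{-d/8}+2^{-k/2}\le\delta/2$. By Markov's inequality, at least half of the polynomials give failure probability at most $\delta$ over $(\theta,y)$. Fix one of them that also satisfies (i).

\emph{Remaining conditions.} After averaging over $\theta_j$, the vector $\xi$ is uniform on $\{\pm1\}^p$. So $X=\ip{v_{w,j}}{\xi}$ is symmetric and $1$-sub-Gaussian. By (F2),
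\[
\E\bigl[\psi(X)^2e^{|\psi(X)|}\bigr]\le\sqrt2\,\sup_{x\ge12}x^2e^{x-x^2/4}\le512^{-2}.
\]
Use $e^x\le1+x+x^2e^{|x|}/2$, Jensen's inequality and the independence of the blocks. For $|\lambda|\le1$, these give $\E e^{\lambda e(w)}\le\exp(B\lambda^2/(2\cdot512^2))$. Taking $|\lambda|=2K/a=512\sqrt{K/B}\le1$ yields $\Pr(|e(w)|>a)\le2e^{-K}$.

Also, $G(w)$ is $B$-sub-Gaussian, so $\Pr(G(w)>512a)\le e^{-2K}$. By a union bound over the models, the last two conditions in \eqref{eq:good} fail with probability at most $3(2/e)^K\le\delta$.\qed

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
Let $t=\lfloor\min\{\delta^2e^\Gamma/2,t_0\}\rfloor\ge1$. It suffices to rule out $I(M;D)\le\delta^2th/100$, so assume this inequality.

Let $\mu$ be the law of $Y$ given $H$, and let $\nu$ be its law given $(M,H)$. By (W1),
\[
\E[\KL(\nu\|\mu)]=I(M;Y|H)\le I(M;\theta,H)\le I(M;D).
\]
Thus $\KL(\nu\|\mu)\le\delta th/100$ with probability at least $1-\delta$. When this holds, put
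\[
\Lambda=\{w:\ \nu(\ip{v_w}{Y}\ge a/2)\ge\delta\},
\]
and otherwise put $\Lambda=\emptyset$. Since $W$ and $Y$ are independent given $(M,H)$,
\begin{equation}
\Pr(\ip{v_W}{Y}\ge a/2,\ W\notin\Lambda)\le2\delta.\label{eq:out}
\end{equation}

We claim that $|\Lambda|<2t/\delta$. Otherwise, fix $2t/\delta$ of its elements, and let $X$ count those with $\ip{v_w}{Y}\ge a/2$. Then $\E_\nu X\ge2t$ and $X\le2t/\delta$, so $\nu(X\ge t)\ge\delta/2$.

Under $\mu$, consider any $t$ given elements and sum their codewords. By Lemma~\ref{lem:code}(i), all $t$ are counted with probability at most
\[
\exp\Bigl(-\frac{(ta/2)^2}{12\sigma^2tB}\Bigr)=e^{-th/12}.
\]
Hence $\mu(X\ge t)\le(2e/\delta)^te^{-th/12}\le e^{-th/24}$. By (F3) and $h\ge10^4$,
\[
\KL(\nu\|\mu)\ge\delta th/48-\log2>\delta th/100.
\]
This contradicts the definition of $\Lambda$ and proves the claim.

Now (W2), (W3) and \eqref{eq:out} give $1/4\le\Pr(\Ec)\le2\delta+(2t/\delta)e^{-\Gamma}\le3\delta$, which is false.\qed

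\section{Proof of Lemma~\ref{lem:rand}}\label{app:rand}
Draw $D\sim P_\theta^{\otimes n}$, with $Z_i=(j_i,\xi_i)$. Independently, draw a uniformly random pair of disjoint sets $U,U'\subset[n]$, each of size $m$. The request is $U$, and $U'$ appears only in the analysis. Put
\[
V=U\cup U',\qquad R=[n]\setminus U,\qquad n_r=n-m,\qquad H=(V,(Z_i)_{i\in V}).
\]
Let $g=ma/n$ and $\Gamma=g^2/(2400m)$. By \eqref{eq:par}, $\Gamma\ge cmr^2$. We may therefore assume $g\ge50\sqrt m$.

\emph{Step 1: scores.} Define
\[
\phi_i(w)=\ip{v_{w,j_i}}{\xi_i-\theta_{j_i}},\qquad \Phi_I(w)=\sum_{i\in I}\phi_i(w).
\]
For fixed $w$ and given $\theta$, the $\phi_i(w)$ are independent, centered and $1$-sub-Gaussian. For $I\in\{R,V\}$, let $n_j^I$ count the $i\in I$ with $j_i=j$. Define $Y^I\in\mathbb R^d$ by its blocks
\[
Y^I_j=(n_j^I+2)\theta_j-\sum_{i\in I:\,j_i=j}\xi_i.
\]
Then
\begin{equation}
\ip{v_w}{Y^I}=2G(w)-\Phi_I(w).\label{eq:id}
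\end{equation}

Condition on $I$ and $(Z_i)_{i\in I}$. The coordinates of $(1+\theta)/2$ are then independent Beta variables, whose parameters in block $j$ sum to $n_j^I+2$. The conditional mean of $\theta_j$ is $\sum_{i\in I:\,j_i=j}\xi_i/(n_j^I+2)$. By (F4), the coordinates of $Y^I$ are conditionally independent and centered, and those in block $j$ are $(n_j^I+2)$-sub-Gaussian.

\emph{Step 2: a re-trained model distinguishes $U'$ from $U$.} In this step and the next, let $W\sim P_{W|D_r}$. Given $\theta$ and $U$, this model is independent of the deleted records. Hence
\begin{equation}
\E[\Phi_U(W)^2]=\E\sum_{i\in U}\phi_i(W)^2\le m.\label{eq:m1}
\end{equation}
Given $(U,D_r)$, it is independent of $\theta$. So Step 1 with $I=R$ gives
\begin{equation}
\E\bigl[(2G(W)-\Phi_R(W))^2\bigr]\le n_r+2B\le3n_r.\label{eq:m2}
\end{equation}
By Jensen's inequality and (F2),
\[
\E\max_w\sum_{i\in R}\phi_i(w)^2\le4\log\bigl(2^K2^{n_r/2}\bigr)\le5n_r.
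\]
Given $(\theta,D,U,W)$, the set $U'$ is a uniform $m$-subset of $R$. The variance of a sum of $m$ draws without replacement is at most $m$ times the mean square of the population. Therefore
\begin{equation}
\E\Bigl[\Bigl(\Phi_{U'}(W)-\frac m{n_r}\Phi_R(W)\Bigr)^2\Bigr]\le5m,\qquad \E\sum_{i\in U'}\phi_i(W)^2\le5m.\label{eq:m3}
\end{equation}

By \eqref{eq:m2} and \eqref{eq:m3}, the $L^2$ norm of $\Phi_{U'}(W)-2mG(W)/n_r$ is at most $\sqrt{5m}+\sqrt{3m}\le4\sqrt m$. Now use \eqref{eq:acc}, \eqref{eq:m1}, \eqref{eq:m3} and Markov's inequality. With probability at least $1-6\delta$,
\[
G(W)\ge a,\quad |\Phi_U(W)|\le10\sqrt m,\quad \Bigl|\Phi_{U'}(W)-\frac{2m}{n_r}G(W)\Bigr|\le40\sqrt m,\quad \sum_{i\in V}\phi_i(W)^2\le600m.
\]
Since $m/n_r\le1/3$ and $50\sqrt m\le g\le a/4$, these inequalities and \eqref{eq:id} imply
\[
\Phi_{U'}(W)-\Phi_U(W)\ge g,\qquad \ip{v_W}{Y^V}\ge\tfrac43a-50\sqrt m\ge a.
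\]

\emph{Step 3: removing crowded blocks.} Each $n_j^V$ is binomial, with mean $\lambda=2m/B$ and variance at most $\lambda$. Put $C_1=(2048/\delta)^2$ and $\tau=C_1\max\{1,\lambda\}$. Call block $j$ crowded if $n_j^V>\tau$. Let $Y$ be $Y^V$ with its crowded blocks set to zero. Given $H$, the vector $Y$ is $\sigma^2$-sub-Gaussian with $\sigma^2=2\tau$. By \eqref{eq:par}, $\sigma^2\le C/\kappa$.

A crowded block satisfies $n_j^V+2\le2(n_j^V)^2/\tau\le8(n_j^V-\lambda)^2/\tau$. Hence
\[
\E\sum_{j\text{ crowded}}(n_j^V+2)\le8B/C_1.
\]
Apply (F2) given $H$, and then Jensen's inequality, to get
\[
\E\max_w|\ip{v_w}{Y^V-Y}|\le\sqrt{16KB/C_1}=\delta a/2.
\]
This maximum therefore exceeds $a/2$ with probability at most $\delta$. Consequently, for the re-trained model, the event
\[
\Ec=\Bigl\{\ip{v_W}{Y}\ge a/2,\quad \Phi_{U'}(W)-\Phi_U(W)\ge g,\quad \sum_{i\in V}\phi_i(W)^2\le600m\Bigr\}
\]
has probability at least $1-7\delta$.

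\emph{Step 4: the unlearned model.} Now let $W$ be the unlearned model. Its law given $(\theta,D,U,U')$ is $\Pb$, whereas that of the re-trained model is $P_{W|D_r}$. The hypothesis gives $\Pr(\Ec)\ge1/2-7\delta\ge1/4$, which is (W2).

Given $V$, the set $U$ is a uniform half of $V$ and is independent of $(\theta,D,M)$. The mechanism sees only a function of $(M,H,U)$, and $M$ is generated from $D$ alone. With Step 3, this proves (W1).

For (W3), generate the split of $V$ as follows. Pair its elements uniformly at random, and toss a fair coin for each pair to decide which element goes to $U$. Condition on $(\theta,D,M,V)$ and on the pairing, which fixes $\Lambda$. For each $w$, the difference $\Phi_{U'}(w)-\Phi_U(w)$ is a sum with independent uniform signs, and its squared coefficients add up to at most $2\sum_{i\in V}\phi_i(w)^2$. If $\sum_{i\in V}\phi_i(w)^2\le600m$, the difference reaches $g$ with probability at most $e^{-g^2/(2400m)}=e^{-\Gamma}$. A union bound over such $w\in\Lambda$ proves (W3).\qed

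\section{Proof of Lemma~\ref{lem:wc}}\label{app:wc}
Let $\gamma=2^{14}\Delta$, so that $\alpha\le\gamma\le\min\{C\alpha,1/2\}$. Given $(\theta,y)$, draw the $n$ records independently as follows. With probability $\gamma$, a record is a bit record $(j,y_j)$ with $j$ uniform in $[k]$. Otherwise it is drawn from $P_\theta$.

Put $s=\lfloor\delta mk/(\gamma n)\rfloor$ and $\Gamma=s/8$. The assumptions give $160\le s\le\delta k$ and $\Gamma\ge cmr$. Independently, draw a uniform $s$-subset $J\subset[k]$. The request $U$ consists of all bit records whose index lies in $J$. Since $\E|U|=n\gamma s/k\le\delta m$, we have $\Pr(|U|>m)\le\delta$. If $|U|>m$, set both the re-trained and the unlearned model to the same fixed element of $\Wc$.

\emph{The re-trained model.} Write it as $W=(x,u)$. Given $(\theta,y,J,U)$, the remaining records are i.i.d. With probability
\[
\gamma'=\frac{\gamma(1-s/k)}{1-\gamma s/k}\in[\gamma/2,\gamma],
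\]
such a record is $(j,y_j)$ with $j$ uniform outside $J$. Otherwise it is drawn from $P_\theta$.

Let $f$ be the fraction of indices outside $J$ at which $x$ and $y$ differ. Use accuracy and Markov's inequality, comparing $W$ with $w^*=(y,u^*)$. With probability at least $1-4\delta$, the pair $(\theta,y)$ is good, $|U|\le m$, and
\[
\gamma'f+(1-\gamma')\bigl(L_\theta(W)-L_\theta(w^*)\bigr)\le\alpha/\delta\le\Delta/2.
\]
By \eqref{eq:cons}, this implies both $G(W)\ge a$ and $\gamma'f\le512\Delta$. Thus $f\le1/16$, and $x$ and $y$ differ in at most $k/16+s\le k/8$ positions.

Given $\theta$, $J$ and the bits of $y$ outside $J$, the law of $(U,D_r)$ does not depend on the bits of $y$ inside $J$. The number of disagreements inside $J$ is therefore binomial with parameters $s$ and $1/2$. It is at least $3s/8$ except with probability $e^{-s/32}\le\delta$. Hence the event
\[
\Ec=\bigl\{G(W)\ge a,\quad |\{j:x_j\ne y_j\}|\le k/8,\quad |\{j\in J:x_j\ne y_j\}|\ge3s/8\bigr\}
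\]
has probability at least $1-5\delta$.

\emph{The unlearned model.} By the hypothesis, $\Ec$ has probability at least $1/2-5\delta\ge1/4$ for the unlearned model. This is (W2), with $Y=\theta$.

Let $H$ consist of $y$ and of the positions and values of all bit records. Then $\theta$ is independent of $H$ and is $1$-sub-Gaussian. The pair $(U,D_e)$ is a function of $(H,J)$, the set $J$ is independent of $(\theta,H,M)$, and $M$ is generated from $D$ alone. This proves (W1).

Finally, condition on $(M,H)$, which fixes $\Lambda$ and $y$ and leaves $J$ uniform. Take any $(x,u)\in\Lambda$ for which $x$ and $y$ differ in at most $k/8$ positions. By (F1), the set $J$ contains at least $3s/8$ of these positions with probability at most $e^{-2(s/4)^2/s}=e^{-\Gamma}$. A union bound proves (W3).\qed

\end{document}
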